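# A Short Regret Proof for Explore-then-Commit Submodular Maximization Under Full-bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Nie et al. [2022] proved that Explore-Then-Commit Greedy (ETCG) has expected $(1-1/e)$-regret $O(n^{1/3}k^{4/3}T^{2/3}\log(T)^{1/2})$ for $n$ base arms, cardinality constraint $k$ and horizon $T\ge n(k+1)$. We give a one-page proof of this theorem, with the algorithm, its tuning and the hypotheses unchanged. The proof bounds one quantity from both sides: the expected empirical mean of the action that wins a phase. It needs no tail inequality and no clean event, and its only probabilistic inequality is Jensen's. It also replaces $\log T$ by $\log n$.

## 1 INTRODUCTION

In a stochastic combinatorial multi-armed bandit (CMAB) problem, a learner repeatedly picks a set of base arms and collects a random reward. Under full-bandit feedback, that one number is all the learner sees. When the mean reward is monotone and submodular, it is natural to imitate the greedy algorithm of Nemhauser et al. [1978], using sample averages in place of function values. ETCG [Nie et al., 2022] does this, and then plays the resulting set until the horizon.

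The existing analyses first show that all the sample averages are probably accurate at once. They study the greedy algorithm on this *clean event* and treat its failure separately. A bound on expected regret needs less. On average, the winner's *empirical* value satisfies the noiseless greedy inequality with no error term. It only remains to bound how much that value overstates the winner's true value, again on average.

### 1.1 MOTIVATING EXAMPLE

**Selection Bias** Suppose a marketer tests $n$ equally good seed sets, $m$ times each, and keeps the one with the best average. Each average is unbiased, but the winning average is typically too high, because it was chosen for being high. For rewards in $[0,1]$ the expected excess is at most $\sqrt{2\log(n)/m}$. The same bound holds for unequal candidates, and the proof below charges it once per greedy step.

### 1.2 OUR CONTRIBUTION

- We prove Theorem 4.1 of Nie et al. [2022] from first principles, using no lemma from that paper or any other.
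- One application of Jensen's inequality replaces Hoeffding's inequality, the probability estimate for a clean event over adaptively chosen actions, and the two-case regret analysis.
- The resulting bound is explicit and slightly stronger: $(2+k\sqrt{6\log n})(nk)^{1/3}T^{2/3}$.

The individual devices are classical and are credited below. The contribution is their arrangement into a shorter complete proof.

### 1.3 RELATED WORK

Table 1 compares the closest analyses, counting the results that each one invokes.

| | Hoeffding's inequality | Clean event across phases | Separate failure case | Geometric sum of errors |
|---|:-:|:-:|:-:|:-:|
| Nie et al. [2022] | ✓ | ✓ | ✓ | ✓ |
| Nie et al. [2023] | ✓ | ✓ | ✓ | ✓ |
| Fourati et al. [2024] | ✓ | ✓ | ✓ | ✓ |
| This paper | – | – | – | – |

Table 1: Ingredients of regret proofs for explore-then-commit greedy methods.

**Explore-then-Commit** The shortest published route to the theorem that we know is the reduction of Nie et al. [2023]. It charges one unit of regret per exploration round, as we do. It keeps the clean event, and takes the robustness of greedy from Corollary 4.3 of Nie et al. [2022]. Fourati et al. [2024] follow the same outline for a subsampled variant with better dependence on $k$.

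**Inexact Greedy** The submodular inequality and contraction used here are those of Nemhauser et al. [1978]. Streeter and Golovin [2007, Theorem 6] allow an additive error at each step, and Tajdini et al. [2024] build a regret benchmark on that result. Running the greedy recursion in expectation is familiar from randomized methods [Mirzasoleiman et al., 2015].

**Pure Exploration** Bubeck et al. [2011, Corollary 3] bound the expected loss from choosing the empirically best arm after uniform sampling. Applying their bound in each phase, together with the Streeter–Golovin theorem, would also give our rate up to constants. Their proof uses Hoeffding's inequality, splits the arms at a gap threshold, and maximizes $xe^{-Cx^2}$ above it. Lemma 4.2 avoids these three steps.

**Exponential Moments** Bounding a maximum of exponentials by their sum and applying Jensen's inequality is the standard proof of maximal inequalities [Boucheron et al., 2013, Section 2.5]. Our weights are those of the multiplicative Chernoff bound, and Catoni [2007] uses similar ones to control data-dependent choices. Russo and Zou [2016] study selection bias in general.

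**Other Algorithms** Better rates are now known for other methods. Nikolaou and Terzi [2026] obtain $O(k\sqrt{nT\log(n/k)})$ for adversarial rewards observed exactly. Quinn and Aggarwal [2026] allow noise and obtain a bound independent of $T$. These results do not bound the regret of ETCG.

## 2 PROBLEM STATEMENT

Let $\Omega$ be a set of $n$ base arms and let $1\le k\le n$. In each round $t=1,\dots,T$, the learner plays a set $S_t\subseteq\Omega$ with $|S_t|\le k$ and observes a reward $f_t(S_t)\in[0,1]$. Given the past and the choice $S_t=S$, the reward has a distribution that depends only on $S$, with mean $f(S)$.

The function $f:2^\Omega\to\mathbb R_{\ge0}$ is monotone and submodular. That is, for $A\subseteq B\subseteq\Omega$ we have $f(A)\le f(B)$, and for $a\notin B$,

$$f(A\cup\{a\})-f(A)\ge f(B\cup\{a\})-f(B).$$

Let $S^*$ maximize $f$ among sets of size at most $k$. The expected $(1-1/e)$-regret is

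$$\mathbb E[\mathcal R(T)]=\sum_{t=1}^T\Big((1-1/e)f(S^*)-\mathbb E[f(S_t)]\Big),\tag{1}$$

where we have used $\mathbb E[f_t(S_t)]=\mathbb E[f(S_t)]$. Every summand is at most $1$. All logarithms are natural.

## 3 ETCG ALGORITHM

Algorithm 1 recalls the method of Nie et al. [2022]. Its sample size is the value derived in their Appendix A.2, equation (37), rounded up:

$$m=\left\lceil\left(\frac{T\sqrt{2\log T}}{n+2nk\sqrt{2\log T}}\right)^{2/3}\right\rceil.\tag{2}$$

> **Algorithm 1** ETCG [Nie et al., 2022]
>
> 1. Set $S^{(0)}=\emptyset$.
> 2. In phase $i=1,\dots,k$:
>    - The *candidates* are the sets $S^{(i-1)}\cup\{a\}$ with $a\notin S^{(i-1)}$.
>    - Play each candidate $A$ for $m$ rounds, and let $\bar f(A)$ be its average reward.
>    - Let the *winner* $S^{(i)}$ be a candidate maximizing $\bar f$, with ties broken arbitrarily.
> 3. Play $S^{(k)}$ in all remaining rounds.

Play stops after round $T$, even if exploration is unfinished. The total length of the $k$ phases is deterministic and at most $mnk$.

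## 4 REGRET ANALYSIS

**Theorem 4.1.** *For every $T\ge n(k+1)$, ETCG with the sample size (2) satisfies*

$$\mathbb E[\mathcal R(T)]\le\big(2+k\sqrt{6\log n}\big)(nk)^{1/3}T^{2/3}\le 5\,n^{1/3}k^{4/3}T^{2/3}\sqrt{\log T}.$$

We state the steps here and prove them in Appendix A. For the next two statements, let $n\ge2$, let $m$ be any positive integer with $mnk\le T$, and set

$$\varepsilon=\sqrt{2\log(n)/m}.$$

Write $\mathbb E_i$ for expectation given everything observed before phase $i$.

**Lemma 4.2.** *In every phase $i$,*

$$\Big(1-\frac1k\Big)f(S^{(i-1)})+\frac1kf(S^*)\;\le\;\mathbb E_i\big[\bar f(S^{(i)})\big]\;\le\;\mathbb E_i\big[f(S^{(i)})\big]+\varepsilon.$$

The left inequality is the noiseless greedy guarantee, met by the winner's empirical value. The right inequality bounds the selection bias. Together they show that each phase shrinks the expected shortfall from the level $f(S^*)-k\varepsilon$ by a factor $1-1/k$.

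**Corollary 4.3.** $\mathbb E[f(S^{(k)})]\ge(1-1/e)f(S^*)-k\varepsilon$.

An exploration round therefore costs at most $1$, and an exploitation round at most $k\varepsilon$. This gives

$$\mathbb E[\mathcal R(T)]\le mnk+kT\sqrt{2\log(n)/m}\qquad\text{for every integer }m\ge1.\tag{3}$$

Substituting (2) yields the theorem.

**Remark 4.4.** For $n\ge2$ and $T\ge n(k+1)$, the number $x=(T/n)^{2/3}(\log n)^{1/3}$ exceeds $1$. Taking $m=\lceil x\rceil\le 2x$ in (3) gives regret at most $4kn^{1/3}T^{2/3}(\log n)^{1/3}$. So the same proof recovers the improved rate of Nie et al. [2023], with $\log n$ in place of $\log T$.

**Lower bounds:** The square root of the logarithm cannot be removed from Theorem 4.1. Take $k=1$ and $T=\lceil n(\log n)^{3/2}\rceil$, and let $n\to\infty$. One arm always pays $0.9$, the others pay Bernoulli$(1/2)$ rewards, and $f(S)$ is the largest mean in $S$, with $f(\emptyset)=0$.

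For large $n$, (2) gives $m\le\log n$, so $(n-1)2^{-m}\to\infty$. With probability tending to $1$, some Bernoulli arm pays $1$ on all its $m$ plays, and the best arm loses. The regret is then $(0.9(1-1/e)-0.5-o(1))T$, which eventually exceeds $T/20$. In this regime $T\sim n^{1/3}T^{2/3}\sqrt{\log T}$.

## References

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

S. Bubeck, R. Munos, and G. Stoltz. Pure exploration in finitely-armed and continuous-armed bandits. *Theoretical Computer Science*, 2011. arXiv:0802.2655.

O. Catoni. *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. IMS, 2007.

F. Fourati, C. J. Quinn, M.-S. Alouini, and V. Aggarwal. Combinatorial stochastic-greedy bandit. In *AAAI*, 2024. arXiv:2312.08057.

B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondrák, and A. Krause. Lazier than lazy greedy. In *AAAI*, 2015.

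G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 1978.

G. Nie, M. Agarwal, A. K. Umrawal, V. Aggarwal, and C. J. Quinn. An explore-then-commit algorithm for submodular maximization under full-bandit feedback. In *UAI*, 2022.

G. Nie, Y. Y. Nadew, Y. Zhu, V. Aggarwal, and C. J. Quinn. A framework for adapting offline algorithms to solve combinatorial multi-armed bandit problems with bandit feedback. In *ICML*, 2023. arXiv:2301.13326.

I. Nikolaou and E. Terzi. Efficient online submodular maximization with bandit feedback. arXiv:2611.11808, 2026.

C. J. Quinn and V. Aggarwal. Approximation regret for combinatorial bandits via feasible linearizations. arXiv:2612.26992, 2026.

D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. In *AISTATS*, 2016.

M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. Technical report, Carnegie Mellon University, 2007. Conference version in *NIPS*, 2008.

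A. Tajdini, L. Jain, and K. Jamieson. Nearly minimax optimal submodular maximization with bandit feedback. In *NeurIPS*, 2024. arXiv:2310.18465.

## A PROOFS

### A.1 PRELIMINARY

**Proof of Lemma 4.2.** Condition on the history before phase $i$. This fixes $S=S^{(i-1)}$ and the candidates, and the $m$ rewards of each candidate $A$ are independent with mean $f(A)$. Put $y=\mathbb E_i[\bar f(S^{(i)})]\in[0,1]$.

*Left inequality.* For every $a\notin S$, the winner satisfies $\bar f(S^{(i)})\ge\bar f(S\cup\{a\})$. Taking expectations gives $y\ge f(S\cup\{a\})\ge f(S)$. Now add the elements of $S^*\setminus S$ to $S$ one at a time. By monotonicity and submodularity,

$$f(S^*)\le f(S\cup S^*)\le f(S)+\sum_{a\in S^*\setminus S}\big(f(S\cup\{a\})-f(S)\big)\le f(S)+k\big(y-f(S)\big).$$

Divide by $k$ and rearrange.

*Right inequality.* By convexity, $(1+\varepsilon)^x\le1+\varepsilon x$ for $x\in[0,1]$. So each reward $X$ of a candidate $A$ has $\mathbb E_i[(1+\varepsilon)^X]\le1+\varepsilon f(A)\le e^{\varepsilon f(A)}$. By independence, the positive weight

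$$W(A)=(1+\varepsilon)^{m\bar f(A)}\,e^{-\varepsilon mf(A)}$$

has mean at most $1$. The winner's weight is at most the total weight of the candidates, so $\mathbb E_i[W(S^{(i)})]\le n$. Jensen's inequality gives

$$y\log(1+\varepsilon)-\varepsilon\,\mathbb E_i[f(S^{(i)})]=\frac1m\,\mathbb E_i[\log W(S^{(i)})]\le\frac{\log n}{m}=\frac{\varepsilon^2}{2}.$$

Since $\log(1+\varepsilon)\ge\varepsilon-\varepsilon^2/2$ for all $\varepsilon>0$, and $0\le y\le1$, the first term on the left is at least $\varepsilon y-\varepsilon^2/2$. Dividing by $\varepsilon$ gives $y-\mathbb E_i[f(S^{(i)})]\le\varepsilon$. ∎

**Proof of Corollary 4.3.** Let $d_i=f(S^*)-k\varepsilon-\mathbb E[f(S^{(i)})]$. Taking expectations of the outer terms in Lemma 4.2 gives $d_i\le(1-1/k)\,d_{i-1}$. Since $d_0\le f(S^*)$ and $0\le1-1/k\le e^{-1/k}$,

$$d_k\le(1-1/k)^kf(S^*)\le f(S^*)/e.\qquad∎$$

### A.2 THEOREM 4.1 PROOF

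We first verify (3). If $n=1$, an optimal action is played throughout and the regret is at most $0$. If $mnk>T$, the regret is at most $T<mnk$. Otherwise, the exploration rounds contribute at most $mnk$ to (1), and by Corollary 4.3 each later round contributes at most $k\varepsilon$. So (3) always holds.

Now let $m$ be given by (2), and put $u=(T/(nk))^{1/3}\ge1$. Since $T\ge2$, we have $\sqrt{2\log T}\ge1$, so the fraction inside (2) lies between $u^3/3$ and $u^3/2$. Hence $u^2/3\le m\le2u^2$. Substituting these bounds and $nk=T/u^3$ into (3),

$$\mathbb E[\mathcal R(T)]\le\big(2+k\sqrt{6\log n}\big)\frac Tu=\big(2+k\sqrt{6\log n}\big)(nk)^{1/3}T^{2/3}.$$

Finally, $T\ge\max\{2,n\}$ implies that both $2$ and $k\sqrt{6\log n}$ are at most $\frac52k\sqrt{\log T}$. This gives the second inequality of the theorem. ∎
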